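# Minimax Estimation of the Error Distribution in Location-Scale Random Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $p$ datasets contains $n\le p$ observations, and that the datasets share an error distribution $F$ but have their own unknown locations and scales. We determine how accurately $F$ can be estimated, jointly in $n$ and $p$. If $F$ is unrestricted and $n\ge3$, the minimax risk in Kolmogorov distance, modulo location and scale, has exact order $1/n+(n\log p)^{-1/2}$. If $F$ has mean 0, variance 1 and support in a fixed interval $[-K,K]$ with $K>1$, and $n\ge6$, the minimax mean absolute error of the quantile function has exact order $\{\log n\log p+(n\log p)^{1/2}\}^{-1}$. For standardized sub-Gaussian errors and fixed $n\ge6$, the latter risk is $(\log p)^{-1/2}$ up to a factor $\log\log p$. We assume nothing about smoothness or zeros of characteristic functions. The upper bounds hold for arbitrary locations and scales, and the lower bounds hold even when the scales are equal and the distribution of the locations is known.

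**Key Words:** Bernstein polynomial; Identifiability; Mellin transform; Minimum distance estimation; Order statistics.

## 1. INTRODUCTION

Microarrays and similar experiments produce very many samples, each too small to reveal the shape of its own distribution. One hopes to recover that shape by pooling them. Hart and Cañette (2011) studied this problem in the location-scale random effects (LSRE) model
$$X_{ij}=\mu_i+\sigma_i\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,n. \tag{1.1}$$
We make the following assumptions.

A1. The errors $\epsilon_{ij}$ are independent with common distribution function $F$.

A2. The pairs $(\mu_i,\sigma_i)$ form a random sample from a distribution $G$ on $\mathbb R\times(0,\infty)$, independent of the errors.

When $\sigma_i$ is constant, (1.1) is the location random effects (LRE) model.

The central question of Hart and Cañette is how well $F$ can be estimated when $n$ is small and $p$ is large. They proved identifiability for $n\ge4$ under conditions on characteristic functions (cf's) and proposed minimum distance algorithms, but gave no rates. They also asked whether joint distributions of higher dimension identify enough to repay the difficulty of estimating them. We give minimax answers to both questions.

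Most earlier work concerns the LRE model. Identifiability goes back to Reiersøl (1950). Estimation under conditions on the cf's was treated by Li and Vuong (1998), Hall and Yao (2003), Neumann (2007), and Comte and Kappus (2015). Gassiat, Le Corff, and Lehéricy (2022) and Capitao-Miniconi, Gassiat, and Lehéricy (2024) instead assume that $\mu_i$ has light tails.

With unknown scales, recovering $F$ from location-scale invariant statistics is a problem of Kolmogorov. Uniqueness theorems appear in Prokhorov (1965), Kagan, Linnik, and Rao (1973), and Zinger and Kagan (1976). Zinger (1979) obtained a stability estimate in the Lévy metric. We know of no matching upper and lower bounds for the problems below.

Write $Q$ for the quantile function of $F$. A tilde marks any object belonging to a second distribution $\tilde F$. We use two losses:
$$d_\infty(F,\tilde F)=\inf_{\alpha\in\mathbb R,\ \beta>0}\ \sup_x|F(\alpha+\beta x)-\tilde F(x)|,\qquad d_1(F,\tilde F)=\int_0^1|Q-\tilde Q|.$$
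The first is a pseudometric on the class $\mathcal P$ of all distributions. The second is the Wasserstein distance, a discretized form of which is the criterion in Hart and Cañette's simulations. We use it on two classes of distributions with mean 0 and variance 1: the class $\mathcal B_K$ of those supported in $[-K,K]$, and the class $\mathcal S_A$ of those with $E\exp(\epsilon^2/A^2)\le2$. Put
$$\mathcal R(\mathcal C,d)=\inf_{\hat F}\ \sup_{F\in\mathcal C,\ G}E\,d(\hat F,F),\qquad L=\log p,$$
with outer expectations where necessary. Our contributions are these.

C1. For $3\le n\le p$, $\mathcal R(\mathcal P,d_\infty)\asymp 1/n+(nL)^{-1/2}$. A single dataset gives accuracy $n^{-1/2}$, so pooling gains a factor of order $\min(n,L)^{1/2}$.

C2. For $6\le n\le p$ and fixed $K>1$, $\mathcal R(\mathcal B_K,d_1)\asymp\{L\log n+(nL)^{1/2}\}^{-1}$. For fixed $n\ge6$ the rate is thus exactly $1/\log p$.

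C3. For fixed $n\ge6$ and $A\ge2$, $\mathcal R(\mathcal S_A,d_1)$ lies between multiples of $L^{-1/2}$ and $L^{-1/2}\log L$.

C4. With no conditions on $F$ or $G$, the joint distribution of $k\ge3$ replicates determines $F$ to within $O(1/k)$ in $d_\infty$. This order is sharp.

The rate in C1 also occurs in estimating a binomial mixing distribution (Tian, Kong, and Valiant 2017; Vinayak et al. 2019). From that work we borrow the idea of bounding Bernstein coefficients. Using three disjoint differences to remove location and scale, as we do in Section 3, is a device from the literature on Kolmogorov's problem.

Sections 2 and 3 state the theorems and prove the upper bounds. Section 4 proves the lower bounds, and Section 5 contains C4 and further discussion. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. METHODOLOGY FOR ARBITRARY ERROR DISTRIBUTIONS

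**Theorem 1.** *There are absolute constants $c$ and $C$ such that, for $3\le n\le p$,*
$$c\Big(\frac1n+\frac1{\sqrt{n\log p}}\Big)\le\mathcal R(\mathcal P,d_\infty)\le C\Big(\frac1n+\frac1{\sqrt{n\log p}}\Big).$$

All our estimators are unchanged by increasing affine transformations of individual datasets. The upper bounds therefore do not need A2. The pairs $(\mu_i,\sigma_i)$ may be fixed, dependent, or even functions of the errors.

### 2.1 Minimum Distance Estimation

Let $m+1=\lfloor n/3\rfloor$, and take three disjoint blocks of $m+1$ observations from a dataset. Let $Y_{r,0}\le\dots\le Y_{r,m}$ be the order statistics of block $r$. Let $\mathcal A$ consist of the events
$$\{c_1Y_{1,j_1}+c_2Y_{2,j_2}+c_3Y_{3,j_3}>0\},\qquad c_1+c_2+c_3=0,\quad 0\le j_r\le m.$$
Their probabilities $P_F(A)$ depend only on $F$. Define
$$\Delta(F,\tilde F)=\sup_{A\in\mathcal A}|P_F(A)-P_{\tilde F}(A)|.$$
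Let $\hat P(A)$ be the proportion of datasets in which $A$ occurs. The estimator $\hat F$ minimizes $\sup_{A\in\mathcal A}|P_{\tilde F}(A)-\hat P(A)|$ over $\tilde F$, to within $1/p$.

### 2.2 Sharpening an Order Statistic

Let $B_j(v)=\binom mjv^j(1-v)^{m-j}$. Then $\beta_j=(m+1)B_j$ is the density of the $(j+1)$st of $m+1$ uniform order statistics. Its width is typically of order $m^{-1/2}$, but signed combinations of the $\beta_j$ can be much narrower.

**Lemma 1.** *Let $k$ be odd with $\sqrt m\le k\le m/4$, and let $u\in[0,1]$. There is a probability density $g_u=\sum_jw_j\beta_j$ on $[0,1]$ that gives mass at least $0.9$ to $[u-C_0/k,u+C_0/k]$ and satisfies $\sum_j|w_j|\le\exp(C_0k^2/m)$. The constant $C_0$ is absolute.*

*Proof.* Let $J(y)=\{\sin(k\arcsin y)/(ky)\}^2$, a polynomial of degree $2k-2$. On $[-1,1]$ it is at most $\min\{1,(ky)^{-2}\}$, and for $|y|\le1/k$ it is at least $4/\pi^2$. Take $g=g_u$ proportional to $J(v-u)$ on $[0,1]$. Then
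$$g(v)\le Ck\min\{1,k^{-2}(v-u)^{-2}\},$$
which proves the concentration claim. It also gives the first two of the following bounds in $L^2[0,1]$:
$$\|g\|^2\le Ck,\qquad\|(v-u)g\|^2\le C/k,\qquad\|v(1-v)g'\|^2\le Ck^3. \tag{2.1}$$
The third follows from the first, because Legendre's differential equation gives $\int v(1-v)g'^2\le d(d+1)\|g\|^2$ for polynomials of degree $d$.

Let $S$ map $(b_0,\dots,b_m)$, with squared norm $(m+1)^{-1}\sum b_j^2$, to $\sum b_jB_j\in L^2[0,1]$. Then $SS^*$ is the Bernstein–Durrmeyer operator. The Legendre polynomial of degree $d\le m$ is an eigenfunction of it, with eigenvalue $\prod_{l=1}^d(m-l+1)/(m+l+1)$ (Derriennic 1981). Hence, if $\sum b_jB_j$ has degree $d\le m/2$,
$$\frac1{m+1}\sum_jb_j^2\le e^{2d(d+1)/m}\Big\|\sum_jb_jB_j\Big\|^2. \tag{2.2}$$

Write $g=\sum b_jB_j$, so that $w_j=b_j/(m+1)$. Since $v(1-v)B_j'=(j-mv)B_j$,
$$\sum_j(j/m-u)b_jB_j=(v-u)g+v(1-v)g'/m.$$
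Apply (2.2) to this polynomial and to $g$. The weights $1+m(j/m-u)^2$ have reciprocals whose average is at most $Cm^{-1/2}$. The Cauchy–Schwarz inequality with these weights, together with (2.1), gives
$$\Big(\sum_j|w_j|\Big)^2\le\frac C{\sqrt m}\,e^{Ck^2/m}\Big(k+\frac mk+\frac{k^3}m\Big).$$
Since $k\ge\sqrt m$, the lemma follows. ∎

### 2.3 Proof of the Upper Bound

**Proposition 1.** *There is an absolute constant $C_1$ such that, for $k$ as in Lemma 1 and any $F,\tilde F\in\mathcal P$,*
$$\Delta(F,\tilde F)\le\exp(-C_1k^2/m)\quad\text{implies}\quad d_\infty(F,\tilde F)\le C_1/k.$$

*Proof.* We may assume $k\ge4C_0$, since $d_\infty\le1$. Let $\rho=1/\lfloor k/C_0\rfloor$. For $u\in\{2\rho,3\rho,\dots,1-2\rho\}$, consider the constraints
$$\alpha+\beta\tilde Q(u-\rho)\le Q(u+\rho),\qquad\alpha+\beta\tilde Q(u+\rho)\ge Q(u-\rho). \tag{2.3}$$

Suppose first that some $(\alpha,\beta)$ with $\beta>0$ satisfies them all. Let $F^*$ have quantile function $Q^*=\alpha+\beta\tilde Q$. If $F(x)>F^*(x)+3\rho$, some grid point $u$ satisfies $F^*(x)<u-\rho$ and $u+\rho<F(x)$. Then $Q^*(u-\rho)>x\ge Q(u+\rho)$, contrary to (2.3). The same argument applies with $F$ and $F^*$ interchanged. Thus $d_\infty(F,\tilde F)\le3\rho$, as required.

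Suppose instead that there is no such pair. Each constraint defines a convex subset of the half-plane $\beta>0$. By Helly's theorem, some three of them, not necessarily distinct, have empty intersection. Write these as
$$s_r(\alpha+\beta\tilde q_r)\le s_rq_r,\qquad\tilde q_r=\tilde Q(u_r-s_r\rho),\quad q_r=Q(u_r+s_r\rho),$$
with $s_r=\pm1$. Motzkin's transposition theorem (Farkas' lemma with strict inequalities) gives numbers $c_r$ such that $c_rs_r\ge0$, $\sum c_r=0$, and
$$\sum_rc_r\tilde q_r\ \ge\ 0\ \ge\ \sum_rc_rq_r,$$
with at least one inequality strict. By monotonicity, every $v$ in the box $\prod_r[u_r-\rho,u_r+\rho]$ satisfies
$$\sum_rc_r\tilde Q(v_r)\ge\sum_rc_r\tilde q_r,\qquad\sum_rc_rQ(v_r)\le\sum_rc_rq_r.$$
After changing the signs of all $c_r$ if necessary, the function
$$h(v)=1\Big\{\sum_rc_r\tilde Q(v_r)>0\Big\}-1\Big\{\sum_rc_rQ(v_r)>0\Big\}$$
is therefore identically $1$ or identically $-1$ on the box.

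The order statistics of the errors are the images under $Q$ of uniform order statistics. This is true even when $F$ has atoms. The integral of $h$ against any product $\beta_{j_1}\otimes\beta_{j_2}\otimes\beta_{j_3}$ is thus at most $\Delta(F,\tilde F)$ in modulus. By Lemma 1,
$$2(0.9)^3-1\le\Big|\int h\,(g_{u_1}\otimes g_{u_2}\otimes g_{u_3})\Big|\le e^{3C_0k^2/m}\Delta(F,\tilde F).$$
The left side exceeds $0.4$, which contradicts the hypothesis if $C_1$ is large. ∎

We now prove the upper bound in Theorem 1. It is trivial for bounded $n$, so assume that $n$, and hence $p$, is large.

The class $\mathcal A$ picks out at most $Cn^3p$ subsets of any $p$ datasets. By the Vapnik–Chervonenkis inequality,
$$P\Big\{\sup_{A\in\mathcal A}|\hat P(A)-P_F(A)|>p^{-1/4}\Big\}\le Cn^3p\,e^{-\sqrt p/32}\le C/p.$$
Outside this event, $\Delta(\hat F,F)\le3p^{-1/4}\le p^{-1/5}$. Apply Proposition 1 with $k$ the largest odd integer not exceeding $\min\{m/4,(mL/(5C_1))^{1/2}\}$. This gives $E\,d_\infty(\hat F,F)\le C_1/k+C/p$, which is the stated bound. ∎

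## 3. BOUNDED AND SUB-GAUSSIAN ERRORS

The term $1/n$ in Theorem 1 reflects a failure of identifiability. For light-tailed errors it disappears, and uniform consistency is possible with $n$ fixed.

**Theorem 2.** *Let $K>1$. There are constants $c$ and $C$, depending only on $K$, such that for $6\le n\le p$,*
$$\frac c{\log n\log p+\sqrt{n\log p}}\le\mathcal R(\mathcal B_K,d_1)\le\frac C{\log n\log p+\sqrt{n\log p}}.$$

**Theorem 3.** *Fix $A\ge2$ and $n\ge6$. There are constants $c$ and $C$ such that, for all large $p$,*
$$\frac c{\sqrt{\log p}}\le\mathcal R(\mathcal S_A,d_1)\le\frac{C\log\log p}{\sqrt{\log p}}.$$

### 3.1 Minimum Distance in the Frequency Domain

In Sections 3.1–3.3, $p$ is large and $6\le n\le L$. We set $0^z=0$ for every complex $z$, and $W_+=\max(W,0)$.

For a dataset $(x_1,\dots,x_n)$, put $R_j=|x_{n-2j+1}-x_{n-2j+2}|$. We use two kinds of invariant statistics $T(a,b)$, indexed by $(a,b)\in\mathbb R^2$.

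(i) $T=W_+^{ia}R_1^{-ia}$, where $W=x_1-x_2$ or $W=\pm(x_2+x_3-2x_1)$.

(ii) $T=W_+^{im(a+b)}\prod_{j=1}^mR_{2j-1}^{-ia}R_{2j}^{-ib}$. Here either $W=x_1-x_2$ and $m=1$, or
$$W=\sum_{j=1}^\ell\{s(x_{2j}-x_1)+t(x_{2j+1}-x_1)\}, \tag{3.1}$$
with integers $\ell,m\ge1$ such that $2\ell+1+4m\le n$, and $s,t\in p^{-1/10}\mathbb Z\cap[-L,L]$.

The factors of each $T$ involve disjoint observations, and $|T|\le1$. There are at most $CL^4p^{1/5}$ statistics. With $\nu$ the standard Cauchy distribution, define
$$\Gamma^2(F,\tilde F)=\sum_T\iint|E_FT(a,b)-E_{\tilde F}T(a,b)|^2\,d\nu(a)\,d\nu(b).$$

Let $\hat\Gamma(\tilde F)$ be the same distance with $E_FT$ replaced by the average of $T$ over the datasets. Let $\hat F$ minimize $\hat\Gamma$, to within $1/p$, over the class under study. Since $E\hat\Gamma^2(F)\le CL^4p^{-4/5}$, Markov's inequality gives
$$P\{\Gamma(\hat F,F)>p^{-1/3}\}\le CL^4p^{-2/15}. \tag{3.2}$$

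Let $\psi$ denote the cf of $F$.

**Proposition 2.** *There are absolute constants $\delta_1,\delta_2,c_2>0$ with the following property. Let $1\le K\le L$, and let $F,\tilde F\in\mathcal B_K$ satisfy $\Gamma(F,\tilde F)\le2p^{-1/3}$. Put*
$$N=\lfloor\delta_1L/\log(2K)\rfloor,\qquad T_0=\delta_2N/K.$$

*(a) If $p$ exceeds an absolute constant, then $|\psi(t)-\tilde\psi(t)|\le e^{-c_2N}$ for $|t|\le T_0$.*

*(b) If $p$ exceeds a constant depending on $K$, then $|\psi(t)-\tilde\psi(t)|\le p^{-c}$ for $|t|\le cL\log n$, where $c$ depends only on $K$.*

We use two standard facts of complex analysis (see Ransford 1995).

- *Two-constants theorem.* Let $\Omega$ be a domain containing a segment $I$ and a compact set $E$. There is $\theta\in(0,1)$, unchanged when all three sets are dilated, such that $\sup_E|g|\le(\sup_I|g|)^\theta(\sup_\Omega|g|)^{1-\theta}$ for all bounded analytic $g$ on $\Omega$.
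- *Poisson–Jensen inequality.* If $g$ is bounded and continuous on $\operatorname{Re}z\ge0$ and analytic inside, then $\log|g(1)|\le\int\log|g(ia)|\,d\nu(a)$.

### 3.2 Three Lemmas

Evaluate the statistics at the errors. For a contrast $W$ that is bounded in modulus by $B$ under both $F$ and $\tilde F$, put
$$M(z)=E\Big(\frac{|\epsilon_1-\epsilon_2|}{2K}\Big)^z,\qquad M_W(z)=E\Big(\frac{W_+}B\Big)^z.$$
These functions are continuous and bounded by 1 on $\operatorname{Re}z\ge0$, and analytic inside. For $W=\epsilon_1-\epsilon_2$ and $B=2K$, symmetry gives $M_W=M/2$.

The data give information on ratios. The first lemma converts it into information on products, which can be continued analytically.

**Lemma 2.** *Assume the conditions of Proposition 2. Let $z$ and $w$ have real part at least $1/L$ and modulus at most $L$. For the statistics in (i) and (ii), respectively,*
$$|M_W(z)\tilde M(z)-\tilde M_W(z)M(z)|\le p^{-1/7}, \tag{3.3}$$
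$$\big|M_W(m(z+w))\{\tilde M(z)\tilde M(w)\}^m-\tilde M_W(m(z+w))\{M(z)M(w)\}^m\big|\le p^{-1/7}. \tag{3.4}$$

*Proof.* Let $H(z,w)$ be the difference in (3.4). Put $U=M_W(im(a+b))$ and $V=\{M(ia)M(ib)\}^m$. Up to a factor of modulus 1 that does not depend on $F$, we have $E_FT=U\bar V$. Expanding both sides verifies that
$$|U\tilde V-\tilde UV|^2=\big|U\bar V-\tilde U\overline{\tilde V}\big|^2-(|U|^2-|\tilde U|^2)(|V|^2-|\tilde V|^2).$$
The first statistic in (i) has expectation $|M(ia)|^2/2$. Hence $\iint\big||V|^2-|\tilde V|^2\big|\,d\nu\,d\nu\le4m\Gamma$, and
$$\iint|H(ia,ib)|\,d\nu\,d\nu\le(\Gamma^2+4m\Gamma)^{1/2}\le CL^{1/2}p^{-1/6}.$$

Now apply Poisson's formula in each variable. The Poisson kernel at $z$ is at most $2(1+|z|^2)/\operatorname{Re}z\le4L^3$ times the density of $\nu$. This proves (3.4) for large $p$. The proof of (3.3) is the same with one variable. ∎

The next lemma is the source of the factor $\log n$. It reaches a high frequency by adding many lower ones at which a transform is not too small.

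**Lemma 3.** *Let $\phi$ be continuous, with $|\phi|$ even, $|\phi|\le1$, and $\int\log(1/|\phi|)\,d\nu\le A_0$. Let $n\ge9$ and $\sqrt n\le T_0\le\omega$. There is a positive integer $m\le2\omega\sqrt n/T_0$ such that every $y\in[-\omega,\omega]$ can be written $y=m(a+b)$ with*
$$|a|,|b|\le T_0,\qquad m(|a|+|b|)\le10\omega,\qquad|\phi(a)\phi(b)|^m\ge\exp(-CA_0\omega/\log n).$$

*Proof.* Let $J=\lfloor\log_3\sqrt n\rfloor$. The intervals $[\tau,3\tau]$ with $\tau=3^{-j}T_0$, $1\le j\le J$, have disjoint interiors, and each has $\tau\ge T_0/\sqrt n\ge1$. For one of them,
$$\int_\tau^{3\tau}\log(1/|\phi(t)|)\,dt\le10\pi\tau^2A_0/J.$$
Take $m=\lceil\omega/\tau\rceil\le2\omega/\tau$. For $y\ge0$ put $a=x+y/m$ and $b=-x$. Averaging over $x\in[\tau,2\tau]$ shows that $\log(1/|\phi(a)\phi(b)|)\le20\pi\tau A_0/J$ for some such $x$, and the claims follow. For $y<0$, change signs. ∎

**Lemma 4.** *Let $Z$ and $\tilde Z$ take values in $[0,1]$, and let $B\ge1$ and $0<x\le1/2$. If $|EZ^{x+iy}-E\tilde Z^{x+iy}|\le\eta$ for $|y|\le32B$, then*
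$$|Ee^{iBZ}-Ee^{iB\tilde Z}|\le C(B^2\eta+e^{-B}).$$

*Proof.* Let $r_0=\lceil16B\rceil$, and define
$$\chi(\zeta)=e^{-2B\zeta}\sum_{r\le r_0}\frac{(2B\zeta)^r}{r!},\qquad g(\zeta)=(e^{iB\zeta}-1)\chi(\zeta).$$
On $[0,1]$ we have $0\le1-\chi\le e^{-r_0}$, by the Poisson tail bound. Let
$$\hat g(y)=\frac1{2\pi}\int_0^\infty g(\zeta)\zeta^{-x-iy-1}\,d\zeta.$$
On the positive axis, $|g|\le B\zeta\chi$, $\chi\le1$ and $\int\chi\le9$. Hence $|\hat g|\le2B$.

In the sector $|\arg\zeta|\le\pi/4$, the sum defining $\chi$ is at most $4^{r_0}e^{B|\zeta|/2}$ in modulus, so $|g(\zeta)|\le4^{r_0}B|\zeta|e^{-B|\zeta|/5}$. Rotating the contour gives $|\hat g(y)|\le C4^{r_0}B^{1/2}e^{-\pi|y|/4}$. Therefore $\int_{|y|>32B}|\hat g|\le Ce^{-B}$.

It remains to take expectations in the Mellin inversion formula $g(\zeta)=\int\hat g(y)\zeta^{x+iy}\,dy$, which also holds at $\zeta=0$. ∎

### 3.3 Proof of Proposition 2

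*Step 1: the transform $M$.* Unit variance gives $M(2)=\tilde M(2)=1/(2K^2)$. By monotonicity and Jensen's inequality, both $M$ and $\tilde M$ are at least $(2K)^{-4N}\ge p^{-4\delta_1}$ on $(0,4N]$. Throughout Steps 1 and 2, $\delta_1$ is a sufficiently small absolute constant.

Let $u=\log(\tilde M/M)$ on $(0,4N]$, and let $\eta=p^{-1/8}$. Inequality (3.4), with $W=\epsilon_1-\epsilon_2$ and $m=1$, gives
$$|u(x+y)-u(x)-u(y)|\le\eta,\qquad x,y\in[1,2N].$$
Since $u(2)=0$, we have $|u(1)|\le\eta$, and so $|u(x+1)-u(x)|\le2\eta$.

Let $|u|$ attain its maximum $u^*$ over $[1,2]$ at $x_0$. Then $2u^*\le|u(2x_0)|+\eta\le u^*+5\eta$, so $u^*\le5\eta$. It follows that
$$|M-\tilde M|\le|u|\le9N\eta\quad\text{on }[1,2N]. \tag{3.5}$$

Now fix $z$ with $\operatorname{Re}z\ge1/L$ and $|z|\le N$. The function
$$g(w)=M(z+w)\tilde M(z)-\tilde M(z+w)M(z)$$
is analytic and bounded by 2 on $\operatorname{Re}w>0$. For $w\in[N,2N]$, (3.4) and (3.5) give $M(w)|g(w)|\le2p^{-1/7}+9N\eta$, whence $|g(w)|\le p^{-1/9}$.

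The two-constants theorem gives $|g(w)|\le2p^{-\theta/9}$ for $|w-2N|\le N$, with $\theta$ absolute. Take $w=2N-z$, and use (3.5) and the lower bound on $M(2N)$. With $c_1=\theta/10$, we obtain
$$|M(z)-\tilde M(z)|\le p^{-c_1},\qquad\operatorname{Re}z\ge1/L,\quad|z|\le N. \tag{3.6}$$

*Step 2: low frequencies.* Let $Y=\epsilon_2+\epsilon_3-2\epsilon_1$, a multiple of the residual used by Hart and Cañette. Apply (3.3) and (3.6) with $W=\pm Y$, $B=4K$ and $z=1,\dots,N$. The first $N$ moments of $Y/(4K)$ and $\tilde Y/(4K)$ then differ by at most $p^{-c_1/2}$. For real $|s|\le N/(4e^2K)$, the exponential series gives
$$|Ee^{sY}-Ee^{s\tilde Y}|\le e^Np^{-c_1/2}+2\sum_{r>N}e^{-r}\le3e^{-N}.$$

Let $\phi(s)=Ee^{s\epsilon}$ and $v=\log(\tilde\phi/\phi)$. We have $Ee^{sY}=\phi(s)^2\phi(-2s)$ and $1\le\phi(s)\le e^{K^2s^2/2}$. Hence, on the same range of $s$,
$$|v(s)+2v(-s/2)|\le3e^{-N},\qquad|v(s)|\le K^2s^2/2.$$
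Iterating the first bound $j$ times and then applying the second gives $|v(s)|\le2^{-j}K^2s^2+3\cdot2^je^{-N}$. Choosing $2^j\asymp e^{N/2}$ yields $|v(s)|\le CN^2e^{-N/2}$.

Take $\delta_2\le1/(4e^2)$. The entire function $\phi-\tilde\phi$ is then bounded by $CN^2e^{\delta_2N-N/2}$ on $[-T_0,T_0]$, and by $2e^{2\delta_2N}$ on the disc $|s|<2T_0$. If $\delta_2$ is small enough, the two-constants theorem bounds it by $e^{-c_2N}$ on $[-iT_0,iT_0]$. This proves (a).

*Step 3: high frequencies.* Constants may now depend on $K$, so that $N\asymp T_0\asymp L$. Let $\omega=\delta_3L\log n$. The constant $\delta_3\le1$ will be chosen last, and the other constants in this step do not depend on it.

If $\omega\le T_0$, part (a) covers $|t|\le\omega$. Otherwise $\log n\ge c/\delta_3$, so we may assume that $n$ exceeds any given constant.

Both $\psi$ and $a\mapsto M(1/L+ia)$ satisfy the conditions of Lemma 3 with $A_0\le C$. To see this, apply the Poisson–Jensen inequality to $Ee^{z(\epsilon-K)}$ and to $M(1/L+z)$.

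Put $B=20K\omega$. Let $\ell$ be the integer that Lemma 3 gives for $\psi$ on $[-\omega,\omega]$. Let $m$ be the integer it gives for $M(1/L+i\,\cdot)$ on $[-32B,32B]$. Both are at most $C\sqrt n\log n$, so $2\ell+1+4m\le n$.

Let $W$ be any contrast (3.1), with this $\ell$, that satisfies $\ell(|s|+|t|)\le10\omega$. Then $|W|\le B$. Given $|y|\le32B$, write $y=m(a+b)$ as in Lemma 3, and put $z=1/L+ia$ and $w=1/L+ib$. With $x=2m/L\le1/2$, inequalities (3.4) and (3.6) give
$$|M_W(x+iy)-\tilde M_W(x+iy)|\le p^{C\delta_3}(p^{-1/7}+2mp^{-c_1})\le p^{-c_1/2}$$
for small $\delta_3$. The same holds for $-W$.

Now apply Lemma 4 to both, using $e^{iW}=e^{iW_+}+e^{-i(-W)_+}-1$ and $B\ge T_0\ge cL$. We obtain
$$|Ee^{iW}-Ee^{i\tilde W}|\le p^{-c}. \tag{3.7}$$

Finally, let $|y|\le\omega$, and write $y=\ell(s+t)$ as in Lemma 3 applied to $\psi$. Rounding $s$ and $t$ toward zero to the grid changes $W$ by at most $4K\ell p^{-1/10}$. Hence (3.7) gives
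$$\big|\psi(-y)\{\psi(s)\psi(t)\}^\ell-\tilde\psi(-y)\{\tilde\psi(s)\tilde\psi(t)\}^\ell\big|\le p^{-c}.$$
By (a), the two $\ell$th powers differ by at most $2\ell e^{-c_2N}$. By Lemma 3, $|\psi(s)\psi(t)|^\ell\ge p^{-C\delta_3}$. Taking $\delta_3$ small proves (b). ∎

### 3.4 Proofs of the Upper Bounds

We need two comparisons for $F,\tilde F\in\mathcal B_K$. The first is that, for $KT\ge1$,
$$d_1(F,\tilde F)\le C/T+CK^2T\sup_{|t|\le T}|\psi(t)-\tilde\psi(t)|, \tag{3.8}$$
with $C$ absolute. Indeed, $d_1$ is the supremum of $\int g\,d(F-\tilde F)$ over 1-Lipschitz $g$ with $g(0)=0$. Extend such a $g$ from $[-K,K]$ by reflection, with period $4K$. Jackson's theorem approximates it within $C/T$ by a trigonometric polynomial with frequencies in $[-T,T]$. That polynomial has $O(KT)$ coefficients, each of size $O(K)$.

The second comparison is
$$d_1(F,\tilde F)\le C_Kd_\infty(F,\tilde F). \tag{3.9}$$
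Since $E|\tilde\epsilon|\ge1/K$ and $E\tilde\epsilon=0$, each of the events $\pm\tilde\epsilon\ge1/(4K)$ has probability at least $1/(4K^2)$. Suppose that the law of $\alpha+\beta\tilde\epsilon$ is within Kolmogorov distance $\rho<1/(4K^2)$ of $F$. Then $|\alpha|+\beta/(4K)\le K$, so both laws lie in an interval depending only on $K$.

Their $d_1$ distance, and the differences of their first two moments, are therefore $O(\rho)$. Thus $|\alpha|+|\beta-1|=O(\rho)$, and $d_1(F,\tilde F)=O(\rho)$. For larger $\rho$, use $d_1\le2$.

*Theorem 2.* We may assume that $p$ is large. If $\sqrt{nL}\ge L\log n$, then $n\ge L$. The estimator of Section 2, restricted to $\mathcal B_K$, then has risk at most $C/\sqrt{nL}$ by (3.9).

Otherwise $n<L\log^2n$. Keep only $n'=\min(n,\lfloor L\rfloor)$ observations from each dataset, and note that $\log n'\asymp\log n$. By (3.2), Proposition 2(b) and (3.8), the estimator of Section 3.1 has risk at most $C/(L\log n)$. ∎

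*Theorem 3.* Use the estimator of Section 3.1 over $\mathcal S_A$. For $F\in\mathcal S_A$, let $F^\circ$ be the standardized law of $\epsilon1\{|\epsilon|\le2A\sqrt L\}$. The truncation alters $\epsilon$ with probability at most $2p^{-4}$, and standardization does not alter the statistics $T$.

For large $p$, we therefore have $F^\circ\in\mathcal B_K$ with $K=3A\sqrt L$, and both $d_1(F,F^\circ)$ and $\Gamma(F,F^\circ)$ are at most $1/p$. Outside the event in (3.2), Proposition 2(a) applies to $F^\circ$ and $\hat F^\circ$. By (3.8) with $T=T_0$, their distance is at most $CK/N\le CL^{-1/2}\log L$. ∎

## 4. LOWER BOUNDS

### 4.1 Rounded Errors

All three lower bounds come from rounding one distribution to two interlaced grids.

Let $\varphi$ be real and even, with $\varphi^2$ a density of finite variance. Let $\zeta$ have density $\varphi^2$, and let $V$ be an independent variable with the triangular density on $[-1,1]$. For $h>0$, let $F_a$ be the law of the point of $a+h\mathbb Z$ nearest to $\zeta+hV$. This is dithered rounding (Gray and Stockham 1993).

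If $\zeta$ exceeds its nearest grid point by $hx$, where $|x|\le1/2$, then that point receives probability $3/4-x^2$ and its neighbors receive $(1/2\pm x)^2/2$. The rounding error thus has conditional mean 0, conditional variance $h^2/4$, and modulus at most $3h/2$. In particular, $F_0$ and $F_{h/2}$ have mean 0 and equal variances, so the same constant scale standardizes both.

Let $\hat\varphi$ be the Fourier transform of $\varphi$. Let $\xi_0,\dots,\xi_n$ be independent with density $|\hat\varphi|^2/(2\pi)$, and put $S=\sum_j\xi_j$.

**Lemma 5.** *Let $h=\pi/\omega$. Let $P_a$ be the law of one dataset when $\mu$ has density $\varphi^2$, $\sigma=1$, and the errors have law $F_a$. The total variation distance between $P_0$ and $P_{h/2}$ is at most $2P(|S|>\omega)^{1/2}$.*

*Proof.* Put $Y_j=\mu+\zeta_j$. The $j$th observation is the point of $\mu+a+h\mathbb Z$ nearest to $Y_j+hV_j$. The data are therefore obtained from $(Y,(\mu+a)\bmod h)$ by a randomization that does not depend on $a$.

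The density of $(Y,\mu)$ is $\Phi^2$, where $\Phi(y,\mu)=\varphi(\mu)\prod_j\varphi(y_j-\mu)$. Let $\Phi_0$ be the orthogonal projection of $\Phi$ onto functions whose frequencies in $\mu$ lie in $[-\omega,\omega]$. By Plancherel's theorem, $\|\Phi-\Phi_0\|_2^2=P(|S|>\omega)$. Hence
$$\|\Phi^2-\Phi_0^2\|_1\le2P(|S|>\omega)^{1/2}.$$

For almost every $y$, the Fourier transform of $\Phi_0(y,\cdot)^2$ vanishes at all nonzero multiples of $2\omega=2\pi/h$. So the image of the measure $\Phi_0^2\,dy\,d\mu$ under $(y,\mu)\mapsto(y,(\mu+a)\bmod h)$ does not depend on $a$. The triangle inequality completes the proof. ∎

Suppose now that
$$P(|S|>\omega)\le1/(16p^2). \tag{4.1}$$
The two laws of all $p$ datasets are then within total variation $1/2$. By Le Cam's two-point bound, every estimator has risk at least $d(F_0,F_{h/2})/4$ in one of the two models, for any pseudometric $d$. Both are LRE models with the same $G$.

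### 4.2 Proofs of the Lower Bounds

*Theorem 1.* Fix $\varphi$ so that $\hat\varphi$ is smooth, even, nonnegative and supported in $[-1,1]$. Then $|S|\le n+1$. By this bound and Hoeffding's inequality, (4.1) holds with $\omega=\min(n+1,C\sqrt{nL})$.

Since $\varphi(0)>0$, the symmetric distribution $F_0$ has an atom at 0 of mass at least $P(|\zeta|\le h/2)/2\ge ch$. Its distribution function therefore stays at least $ch/2$ away from $1/2$. On the other hand, $F_{h/2}(0)=1/2$. Hence
$$d_\infty(F_0,F_{h/2})\ge c/\omega. \tag{4.2}$$
This proves the bound, even for errors with mean 0 and variance 1. ∎

*Theorem 3.* Let $\varphi^2$ be the standard normal density. Then the $\xi_j$ are normal, and (4.1) holds with $\omega=C\sqrt{nL}$. The two grids are $h/2$ apart, so $d_1(F_0,F_{h/2})\ge h/2$. For large $p$, both standardized laws belong to $\mathcal S_A$. ∎

*Theorem 2.* Put
$$k=L\log n+\sqrt{nL},\qquad\kappa=L/k,\qquad\tau=\max(1,k/n),\qquad\omega=Dk,$$
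where $D$ is a large absolute constant. Note that $\kappa\log n\le1$, $n\kappa^2\le L$ and $\kappa\omega=DL$. Following the construction of Ingham (1934), let $\operatorname{sinc}t=(\sin t)/t$ and
$$q(t)=\operatorname{sinc}^2(t)\prod_T\operatorname{sinc}(et/T)^{\lceil\kappa T\rceil},$$
where $T$ runs over those of $\tau,2\tau,4\tau,\dots$ that do not exceed $\omega$.

There are at most $1+\log_2(Dn)$ values of $T$. So $q$ is the cf of a density supported in $[-b,b]$, where
$$b=2+\sum_T(e\kappa+e/T)\le C\log D.$$
Let $\varphi$ be that density, normalized in $L^2$.

Since $q\ge1/2$ on $[-1/b,1/b]$, we have $\int q^2\ge1/(2b)$. For $|t|\ge\tau$, some $T$ lies between $\min(|t|,\omega)/2$ and $|t|$. The density of $\xi_j$ at such a $t$ is therefore at most
$$2b\operatorname{sinc}^4(t)\exp\{-\kappa\min(|t|,\omega)\}.$$

It follows that $P(|\xi_j|>\omega)\le Cbp^{-D}$. Let $\bar\xi_j=\xi_j1\{|\xi_j|\le\omega\}$. By symmetry and the inequality $\cosh x-1\le x^2e^{|x|}$,
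$$Ee^{\kappa\bar\xi_j}\le\cosh(\kappa\tau)+Cb\kappa^2\le\exp(CbL/n).$$
The last step holds because $\kappa^2\le L/n$, and either $\tau=1$ or $\kappa\tau=L/n$. Chernoff's bound now gives
$$P(|S|>\omega)\le Cb(n+1)p^{-D}+2p^{Cb-D}.$$
Since $n\le p$ and $b\le C\log D$, (4.1) holds for large $D$.

It remains to place the errors in $\mathcal B_K$. Choose $\lambda>0$, depending only on $K$, so that $\lambda(b+3h/2)\le\min(K-1,1/2)$. Multiply all observations by $\lambda$, and add an independent random sign to each. This does not increase total variation.

The two new error laws have mean 0, the same standard deviation in $[1,3/2]$, and supports in $[-K,K]$ that are at least $\lambda h/2$ apart. After standardization they belong to $\mathcal B_K$, and their $d_1$ distance is at least $\lambda h/3\ge c/k$. ∎

## 5. DISCUSSION

### 5.1 Identifiability and Dimension

**Corollary 1.** *There are absolute constants $c$ and $C$ such that the following holds for every $k\ge3$. If two LSRE models give $(X_{i1},\dots,X_{ik})$ the same distribution, then $d_\infty(F,\tilde F)\le C/k$. There are two such models, both of LRE type with the same $G$ and standardized errors, for which $d_\infty(F,\tilde F)\ge c/k$.*

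*Proof.* Take $n=k$. The first claim is trivial for bounded $n$, and otherwise follows from Proposition 1 with $\Delta=0$. For the second, take $\omega=n+1$ in the construction leading to (4.2). Lemma 5 then gives $P_0=P_{h/2}$. ∎

This quantifies the trade-off raised in Section 7.2 of Hart and Cañette (2011). Raising the dimension to $k$ reduces the worst-case ambiguity in $F$ to order $1/k$. By Theorem 1, the data can realize that gain until $k$ reaches the order of $\min\{n,(n\log p)^{1/2}\}$, and no further.

### 5.2 The Cost of Unknown Scales

Every lower bound above uses constant scales and a known $G$. Every upper bound allows arbitrary locations and scales. In the settings of Theorems 1 and 2, heteroscedasticity therefore costs at most a constant factor in minimax risk. So does confining attention to invariant statistics.

### 5.3 Remaining Questions

Theorems 2 and 3 do not cover $n\le5$, and Theorem 3 leaves a gap of $\log\log p$. Our rates are worst-case rates over classes with no smoothness restriction, and smaller classes may allow faster ones. We have not optimized the constants or given an efficient algorithm for either minimization.
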